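# False Convergence of AdGT with Tracking-Aware Stepsizes: Counterexamples for Every Safety Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

AdGT is a decentralized gradient-tracking method in which every agent selects its own stepsize, scaled by a common safety factor. Two of its stepsize updates measure the change in the gradient tracker. Their convergence is known under a relative tracking-disagreement condition, and deriving this condition from standard assumptions was left open. We show that no such derivation exists, because convergence itself can fail. On every connected graph, for almost every mixing matrix with a negative eigenvalue, almost every vector of initial stepsizes, and every safety factor, we construct scalar quadratics with condition number one on which both updates converge linearly to a non-optimal consensus. The objectives and the initial point are specially chosen and depend on the safety factor. The same failure occurs for certain positive definite matrices that mix arbitrarily fast. Conversely, suppose that one agent averages uniformly over the whole network and the safety factor is large. Then, for smooth and strongly convex local objectives, the update that also uses the local gradient converges linearly to the optimizer without the extra condition. For two agents, false convergence is possible at every safety factor exactly when the mixing matrix has a negative eigenvalue.

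**Keywords:** Adaptive stepsize, decentralized optimization, gradient tracking, counterexample.

## 1 Introduction

In decentralized optimization, $n\ge2$ agents exchange information over a graph to compute

$$
x^*\in\operatorname*{argmin}_{x\in\mathbb R^p}\ \bar f(x)\triangleq\frac1n\sum_{i=1}^nf_i(x),\tag{1}
$$

where only agent $i$ has access to $f_i$.

Gradient tracking [2–5] solves smooth and strongly convex instances of (1) at a linear rate. It tolerates different constant stepsizes at different agents [2, 6], and in some variants a single positive stepsize suffices [7]. The admissible stepsizes, however, depend on global constants.

In centralized optimization, Malitsky and Mishchenko [8] removed this dependence by combining a local smoothness estimate with a limit on stepsize growth. Recent decentralized methods obtain adaptivity with convergence guarantees by coordinating the stepsizes, either through min-consensus or averaging [9, 10] or, for scalar quadratics, by estimating global parameters online [11].

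The AdGT method of Ghaderyan and Werner [1] uses no such coordination. Each agent applies a rule of the type in [8], with the smoothness-based candidate divided by a safety factor $\gamma$. When smoothness is estimated from local gradients alone, AdGT converges linearly for large $\gamma$ [1, Theorem 2]. Two further updates, called *tracking-aware*, use the change in the gradient tracker, and they are more stable in an experiment of [1] with small $\gamma$. Their analysis [1, Proposition 1] assumes an inequality along the whole trajectory, whose derivation from standard assumptions is posed there as future work. This raises the following question:

> *Does a sufficiently large safety factor make the tracking-aware updates converge to the optimizer?*

We show that it does not in general. Earlier counterexamples for decentralized adaptive methods [12, 13] rely on a bias: unequal stepsizes reweight the local gradients. Gradient tracking removes that bias. In our examples, every tracker converges to the true, nonzero gradient at the limit point. The method fails because the stepsizes are summable, although each of them grows at the fastest permitted rate in all but $O(\log k)$ of the first $k$ iterations.

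*Contributions:*

- For every $\gamma>0$, we construct instances with condition number one on which both tracking-aware updates converge linearly to a wrong point. The construction covers almost every mixing matrix with a negative eigenvalue on every connected graph, and almost every vector of initial stepsizes. This answers the question of [1] negatively.
- We obtain the same failure for Metropolis weights on even cycles, with suitable initial stepsizes, and for certain positive definite matrices with arbitrarily small second eigenvalue.
- For the update that retains the local-gradient estimate, and for large $\gamma$, we show that summable stepsizes are the only possible cause of failure. We rule them out on two classes of networks, one of which contains the Metropolis star. This gives a complete answer for two agents.

Section 2 recalls AdGT and describes the construction. Section 3 states the results, Section 4 applies them to standard topologies, and Section 5 concludes. The longer proofs are in the appendices.

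*Notation:* We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The $e_i$ are the standard basis vectors, $J=\mathbf 1\mathbf 1^\top/n$, and $\phi=(1+\sqrt5)/2$. A bar denotes an average over agents.

## 2 Design of the Counterexample

We work under the assumptions of [1].

**Assumption 1.** The graph is undirected and connected. The mixing matrix $W$ is symmetric and doubly stochastic, and $w_{ij}>0$ exactly when $i=j$ or $\{i,j\}$ is an edge.

**Assumption 2.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$.

Set $\lambda=\|W-J\|_2<1$ and $\kappa=L/\mu$. "Almost every $W$" refers to Lebesgue measure on the edge weights of a fixed graph.

### 2.1 The Tracking-Aware Updates

Let $x^k,y^k\in\mathbb R^{n\times p}$ have rows $x_i^k,y_i^k$, let $\nabla f(x^k)$ have rows $\nabla f_i(x_i^k)$, and let $D^k=\operatorname{diag}(\alpha^k)$. Starting from $y^0=\nabla f(x^0)$ and $\alpha^0\in(0,\infty)^n$, AdGT iterates

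$$
x^{k+1}=W(x^k-D^ky^k),\qquad y^{k+1}=Wy^k+\nabla f(x^{k+1})-\nabla f(x^k).\tag{2}
$$

Write $v^k=x^{k+1}-x^k$ and $d^k=y^{k+1}-y^k$. Set $\theta_i^0=0$ and $\theta_i^k=\alpha_i^k/\alpha_i^{k-1}$ for $k\ge1$. The tracking-aware updates, called AdGT(10) and AdGT(12) in [1], are

$$
\alpha_i^{k+1}=\min\left\{\frac{\|v_i^k\|}{2\gamma\|d_i^k\|},\ \sqrt{1+\theta_i^k}\,\alpha_i^k\right\}\tag{3}
$$

and

$$
\alpha_i^{k+1}=\min\left\{\frac{\|v_i^k\|}{2\gamma\|\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k)\|},\ \frac{\|v_i^k\|}{2\gamma\|d_i^k\|},\ \sqrt{1+\theta_i^k}\,\alpha_i^k\right\}.\tag{4}
$$

The three terms in (4) are the *local-gradient*, *tracking-based*, and *growth-control* candidates. As in [1], we assume $v_i^0\ne0$. If $v_i^k=0$ later, the stepsize is unchanged. Otherwise, a candidate with zero denominator equals $+\infty$.

The *relative tracking-disagreement condition* of [1] asks for constants $\xi_i$ such that

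$$
\Big\|\sum_jw_{ij}(y_j^k-y_i^k)\Big\|\le\xi_i\|v_i^k\|\quad\text{whenever }v_i^k\ne0.\tag{5}
$$

It implies $\alpha_i^k\ge\min\{\alpha_i^0,1/(2\gamma(L+\xi_i))\}$.

**Definition 1.** The pair $(W,\alpha^0)$ *admits false convergence* if, for every $\gamma>0$, there are $b,x^0\in\mathbb R^n$ such that the following hold for the scalar objectives $f_i(x)=\frac12(x-b_i)^2$:

- updates (3) and (4) generate the same trajectory, with $v_i^k\neq0$ for all $i,k$;
- the optimizer is $x^*=1$, but $x^k\to0$ and $\alpha^k\to0$ at a linear rate.

For these objectives, (2) becomes

$$
x^{k+1}=W(x^k+a^k),\qquad y^{k+1}=Wy^k+v^k,\qquad a^k=-D^ky^k.\tag{6}
$$

Any pair $(x^0,y^0)$ is a valid initialization, with $b=x^0-y^0$. Moreover, $x^*=\bar x^k-\bar y^k$ for all $k$.

### 2.2 Stepsize Pulses

Under growth control, a small stepsize increases by a factor tending to $\phi$. We let it grow until the agent's descent step almost cancels the pull of its neighbors. The agent then barely moves, and the tracking-based candidate resets its stepsize to a much smaller value. We call this episode a *pulse*. The agents will produce pulses in turn, each using the disagreement left by the previous one.

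Fix an eigenvalue $\nu$ of $W$ such that $\rho=|\nu|\in(0,1)$ and $-\nu$ is not an eigenvalue. Let $P$, $Q$, and $F$ be the spectral projectors for $\nu$, for the eigenvalues of modulus greater than $\rho$, and for those of modulus less than $\rho$. Negative powers of $W$ will act only on the range of $Q$. Whenever it converges absolutely,

$$
(\mathcal Ta)^k=\sum_{s<k}W^{k-s}(I-Q)a^s-\sum_{s\ge k}W^{k-s}Qa^s\tag{7}
$$

solves $x^{k+1}=W(x^k+a^k)$. The second sum cancels in advance the components that would decay more slowly than $\rho^k$.

The *ideal pulse* of agent $i$ is $a^s=\phi^se_i$ for $s\le0$ and $a^s=0$ for $s>0$. Put $R=\sum_{s\ge0}\phi^{-s}W^s=\phi(\phi I-W)^{-1}$. For this pulse, $(\mathcal Ta)^k$ equals $(\phi^{k-1}W-W^kQ)Re_i$ when $k\le1$, and $W^k(I-Q)Re_i$ when $k\ge1$. Hence $(\mathcal Ta)^{k+1}-(\mathcal Ta)^k=H(k)e_i$, where

$$
H(k)=\begin{cases}(\phi-1)\phi^{k-1}WR+(I-W)W^kQR,&k\le0,\\ (W-I)W^k(I-Q)R,&k\ge1.\end{cases}\tag{8}
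$$

The number $h_i=H(0)_{ii}$ is positive, because $WR$ has positive entries and $(I-W)QR\succeq0$. Also, $\nu^{-k}H(k)$ converges exponentially to $0$ as $k\to-\infty$ and to $(\nu-1)RP$ as $k\to+\infty$.

For $u\in\operatorname{range}P$, define

$$
\begin{gathered}
A_i(u)=\frac{(1-\nu)u_i}{h_i},\qquad B_iu=u+A_i(u)RPe_i,\\
V_i(k,u)=(\nu-1)u+A_i(u)\nu^{-k}H(k)e_i.
\end{gathered}\tag{9}
$$

Adding an ideal pulse of height $A_i(u)$ to the free motion $\nu^ku$ produces the displacements $\nu^kV_i(k,u)$. Agent $i$ has zero displacement at $k=0$. The vector $V_i(k,u)$ converges exponentially to $(\nu-1)u$ as $k\to-\infty$ and to $(\nu-1)B_iu$ as $k\to+\infty$. Thus the pulse replaces $u$ by $B_iu$.

**Definition 2.** Let $i_m\in\{1,\dots,n\}$ satisfy $i_m\equiv m\pmod n$. For $u\in\operatorname{range}P$, set $u^{(1)}=u$ and $u^{(m+1)}=B_{i_m}u^{(m)}$. We call $u$ a *relay vector* if:

- **(R1)** $u^{(n+1)}=\Lambda u$ for some $\Lambda>1$, and the powers of $\Lambda^{-1}B_n\cdots B_1$ are bounded on $\operatorname{range}P$.
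- **(R2)** For $1\le m\le n$, the vector $u^{(m)}$ has no zero entry, and entry $l$ of $V_m(k,u^{(m)})$, $k\in\mathbb Z$, vanishes only for $(l,k)=(m,0)$.
- **(R3)** If $\nu>0$, then $u_m^{(m)}>0$ for $1\le m\le n$.

Condition (R1) controls the accumulation of errors, and (R2) excludes unintended resets. Condition (R3) makes the pulse heights positive. When $\nu<0$, positivity comes instead from choosing the parity of each reset time.

## 3 Main Results

The first lemma turns a relay vector into an exact infinite trajectory of AdGT.

**Lemma 1.** *Let $W$ satisfy Assumption 1 and have a relay vector $u$. There is a finite union $\mathcal H$ of linear hyperplanes such that $(W,\alpha^0)$ admits false convergence whenever*

$$
\sum_iu_i/\alpha_i^0>0\quad\text{and}\quad(D^0)^{-1}u\notin\mathcal H.
$$

*For $n=2$, one can take $\mathcal H=\operatorname{span}\{\mathbf 1\}$.*

Appendix A contains the proof. It follows the classical strategy of joining widely separated pulses through an exponential dichotomy; see, for example, [14].

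Let $W_\circ$ be the mixing matrix of the $16$-cycle with all nonzero entries equal to $1/3$.

**Lemma 2.** *A relay vector exists in each of the following cases:*

1. *on every connected graph, for almost every $W$ with a negative eigenvalue, taking $\nu$ to be the smallest eigenvalue;*
2. *for $n=2$ and every $W$ with a negative eigenvalue $\nu$;*
3. *for $W=W_\circ^N$ and every sufficiently large even $N$, taking $\nu$ to be the second largest eigenvalue. Here a half-turn of the cycle maps the relay vector to its negative.*

Appendix B contains the proof. The set in case 1 has positive measure on every connected graph, since one edge weight close to $1$ forces a negative eigenvalue.

**Theorem 1.** *Under Assumption 1, the pair $(W,\alpha^0)$ admits false convergence in each of the following cases:*

1. *on every connected graph, for almost every $W$ with a negative eigenvalue and almost every $\alpha^0$;*
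2. *for $n=2$, every $W$ with a negative eigenvalue, and every $\alpha^0$ with $\alpha_1^0\ne\alpha_2^0$;*
3. *for the positive definite matrix $W=W_\circ^N$, every sufficiently large even $N$, and almost every $\alpha^0$.*

*Proof.* Take $u$ from Lemma 2. Since $u$ has no zero entry, $\alpha^0\mapsto(D^0)^{-1}u$ is a diffeomorphism onto an open orthant. For almost every $\alpha^0$, its value avoids both $\mathcal H$ and $\mathbf 1^\perp$. For $n=2$, the vector $u$ is a multiple of $(1,-1)^\top$, so this holds whenever $\alpha_1^0\ne\alpha_2^0$. If $\sum_iu_i/\alpha_i^0<0$, replace $u$ by $-u$ in cases 1 and 2, or relabel the agents by a half-turn in case 3. Lemma 1 now applies. ∎

**Remark 1.** The stepsizes in Theorem 1 tend to zero, so (5) fails for every agent and every finite $\xi_i$. The conditions on $\alpha^0$ are invariant under positive scaling. They are therefore compatible with the requirement $\alpha_i^0\ge1/(2\gamma L)$ in [1, Proposition 1]. Thus (5) cannot be removed from that proposition, whatever lower bound is imposed on $\gamma$. The proposition as stated, and the main theorem of [1], are unaffected.

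**Remark 2.** The data $(b,x^0)$ are finely tuned, and we do not claim that failure has positive probability under random initialization. The agents start from different points. Their initial stepsizes may be arbitrarily close to one another, but they are not all equal.

We next determine what remains true without (5). Let $\sigma=1-\lambda$ and $M=5nL^2/\sigma$, and define

$$
\Delta^k=\|\bar x^k-x^*\|,\qquad E^k=\|(I-J)y^k\|+\frac{4L}{\sigma}\|(I-J)x^k\|,\qquad\Psi^k=\Delta^k+\frac{\mu}{2M}E^k.
$$

**Lemma 3.** *Let Assumptions 1–2 hold, and suppose $0\le\alpha_i^k\le\sigma\mu/(16M)$ for all $i$. Then the iterates (2) satisfy*

$$
\|y_i^k-\nabla\bar f(\bar x^k)\|\le E^k,\tag{10}
$$

$$
E^{k+1}\le(1-7\sigma/16)E^k+M\bar\alpha^k\Delta^k,\tag{11}
$$

$$
\Psi^{k+1}\le(1-\mu\bar\alpha^k/2)\Psi^k.\tag{12}
$$

The proof, in Appendix C, adapts the usual error recursions [1, 5].

**Theorem 2.** *Let Assumptions 1–2 hold in any dimension $p$, and run AdGT with update (4) and $\gamma\ge40n\kappa^2/(1-\lambda)^2$.*

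1. *All agents converge to a common point. If this point is not $x^*$, then $\sum_k\bar\alpha^k<\infty$.*
2. *If $W=\tau I+(1-\tau)J$ with $0\le\tau<1$, the common limit is $x^*$.*
3. *If some row of $W$ equals $\mathbf 1^\top/n$, all agents converge linearly to $x^*$.*

Appendix D contains the proof. We have not optimized the bound on $\gamma$. Every two-agent mixing matrix equals $\tau I+(1-\tau)J$, where $\tau$ is its second eigenvalue, so Theorems 1 and 2 give an exact criterion.

**Corollary 1.** *Let $n=2$ and let $W$ satisfy Assumption 1. There is a safety factor, depending only on $W$ and $\kappa$, for which update (4) converges to $x^*$ on all instances satisfying Assumption 2 and from all admissible initializations if and only if $W\succeq0$.*

**Remark 3.** Take $\gamma$ as in Theorem 2, and let a single agent clip update (4) from below at some $\underline\alpha\in(0,1/(2\gamma\mu)]$. Then (12) gives linear convergence on every network. The stepsize floor, used in [1] as a numerical safeguard, therefore supplies a guarantee that the unclipped update lacks.

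## 4 Results for Standard Topologies

Consider the Metropolis edge weights $w_{ij}=1/(1+\max\{\deg i,\deg j\})$.

**Even cycles and hypercubes.** Take a connected $r$-regular bipartite graph with $r\ge2$. Data that are constant on each side evolve exactly as in a two-agent network with eigenvalue $(1-r)/(1+r)<0$. By Theorem 1, the network admits false convergence whenever the two sides use two distinct initial stepsizes.

**Stars.** If one agent is adjacent to all others, its Metropolis row is $\mathbf 1^\top/n$. For $\gamma$ as in Theorem 2, update (4) converges linearly to $x^*$ without (5).

**Several communication rounds.** The matrix $W_\circ^N$ describes $N$ rounds per iteration on the $16$-cycle and tends to $J$ as $N\to\infty$. It admits false convergence for all large even $N$ and almost every $\alpha^0$, whereas Theorem 2 guarantees convergence for $J$ itself. That guarantee thus fails under arbitrarily small perturbations of exact averaging, even positive definite ones.

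## 5 Conclusion

No safety factor guarantees convergence of the tracking-aware AdGT updates under the standard assumptions, even for scalar objectives with condition number one. For update (4) with a large safety factor, the only obstruction is summability of the stepsizes. One uniformly averaging agent, or one small stepsize floor, removes it. It remains open to classify all mixing matrices for $n\ge3$, and to decide whether failure can occur from a common initial point with equal stepsizes, or on a set of data of positive measure.

## Appendix A: Proof of Lemma 1

We prescribe the reset times, solve for the pulse heights and trackers by a fixed-point argument, and then check that (3) and (4) select the prescribed stepsizes.

### A.1 Setup

Let $P_\zeta$ be the spectral projector of $W$ for $\zeta$, with $P_\zeta=0$ if $\zeta$ is not an eigenvalue. If row $i$ of $(W-I)Q$ is nonzero, let $\rho_i>\rho$ be the largest modulus of an eigenvalue $\zeta\ne1$ with $e_i^\top P_\zeta\ne0$, and put

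$$
\ell_i^\pm=e_i^\top(W-I)(P_{\rho_i}\pm P_{-\rho_i}).
$$

Both functionals are nonzero, since the two projectors have orthogonal ranges. Let $\mathcal H$ be the union of their kernels and the kernels of the rows of $W-I$. For $n=2$ we have $Q=J$, so $\mathcal H=\operatorname{span}\{\mathbf 1\}$.

Scale $u$ by a positive factor so that $\tilde y^0=(\nu-1)(D^0)^{-1}u$ has mean $-1$. Define reference sequences by

$$
\tilde v^0=0,\qquad\tilde v^k=(\nu-1)\nu^ku\ \ (k\ge1),\qquad\tilde y^{k+1}=W\tilde y^k+\tilde v^k,
$$

and let $\tilde d^k=\tilde y^{k+1}-\tilde y^k$. Fix $\omega\in(\lambda,1)$. Since $u\perp\mathbf 1$ and $\rho\le\lambda$, we have $\tilde y^k=-\mathbf 1+O(\omega^k)$.

Put $c_m=\Lambda^{m/n}$ and $q_m^*=A_{i_m}(u^{(m)})$. By (R1) and (R2), the moduli of $q_m^*$ and of all entries of $u^{(m)}$ are $\Theta(c_m)$. The limits of $V_i$ and (R2) give an $\epsilon_0>0$ such that

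$$
|V_{i_m}(k,u^{(m)})_l|\ge\epsilon_0c_m\quad\text{for all }m\ge1\text{ and }(l,k)\ne(i_m,0).\tag{13}
$$

Let $T$ be a large integer. For $m\ge1$, choose $t_m\in\{T^m,T^m+1\}$ with $\nu^{t_m}q_m^*>0$. This is possible by parity if $\nu<0$, and by (R3) otherwise. Set $t_m=0$ for $m\le0$.

Below, implied constants depend only on $W,u,\alpha^0,\gamma$ and fixed auxiliary constants. The symbol $o(1)$ denotes a quantity tending to zero as $T\to\infty$, uniformly in all indices and over the set $\mathcal K$ defined next. We repeatedly use

$$
\sum_{m\ge1}t_mc_me^{-\epsilon t_m}=o(1)\quad\text{for each fixed }\epsilon>0.\tag{14}
$$

Let $\delta=(1-\omega)/8$. Let $\mathcal K$ consist of the pairs of sequences $q=(q_m)_{m\ge1}$ and $y=(y^k)_{k\ge0}$ with

$$
\tfrac12\le q_m/q_m^*\le2,\qquad\|y^0-\tilde y^0\|\le\delta,\qquad\|d^k-\tilde d^k\|\le\delta\omega^k,
$$

where $d^k=y^{k+1}-y^k$. This set is nonempty, convex, and compact in the product topology. On it, $\|y^k-\tilde y^k\|\le1/4$ and $d^k=O(\omega^k)$. For large $T$, we also have $y_i^k\in[-2,-1/2]$ whenever $k\ge T/2$.

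### A.2 Stepsizes and Primal Iterates

Fix $(q,y)\in\mathcal K$. Define the peak stepsizes

$$
\beta_m=\nu^{t_m}q_m/|y_{i_m}^{t_m}|=\Theta(c_m\rho^{t_m})\qquad(m\ge1),
$$

and set $\beta_m=\alpha_{i_m}^0$ for $1-n\le m\le0$. For large $T$,

$$
0<\beta_m<\min\{\beta_{m-n},1/(2\gamma)\}\qquad(m\ge1).\tag{15}
$$

*Phase $m$* consists of the times $t_{m-n}<k\le t_m$ of agent $i=i_m$. Given $\alpha_i^{t_{m-n}}=\beta_{m-n}$, choose $\alpha_i^{t_{m-n}+1}>0$ so that the recursion

$$
\alpha_i^{k+1}=\sqrt{1+\theta_i^k}\,\alpha_i^k\qquad(t_{m-n}<k<t_m)
$$

ends at $\alpha_i^{t_m}=\beta_m$. The final value increases strictly and continuously from $0$ to $\infty$ with the chosen value. The choice is therefore unique and depends continuously on $(q,y)$. The stepsizes increase within each phase.

In this appendix, set $a^k=-D^ky^k$ for $k\ge1$ and $a^k=0$ for $k\le0$.

The first ratio $\theta_i^k$ of a phase is below $1$ by (15). The later ones are iterates of $\theta\mapsto\sqrt{1+\theta}$, a $\frac12$-contraction with fixed point $\phi$. For $t_m/2\le k\le t_m$, we thus have $\theta_i^k=\phi+O(2^{-t_m/4})$ and $y_i^k=y_i^{t_m}+O(\omega^{t_m/2})$. Hence, for some fixed $\epsilon>0$,

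$$
a_i^k=\nu^{t_m}q_m\phi^{k-t_m}\big(1+O(e^{-\epsilon t_m})\big).
$$

Earlier in the phase, monotonicity gives $a_i^k=O(\beta_m\phi^{-t_m/2})$. Let $\hat a$ be the sum over $m$ of the ideal pulses of agent $i_m$ ending at time $t_m$ with height $\nu^{t_m}q_m$. These estimates and (14) give

$$
\sum_{s\in\mathbb Z}\rho^{-s}\|a^s-\hat a^s\|=o(1).\tag{16}
$$

Define $z^k=\nu^ku+(\mathcal Ta)^k$ for $k\ge0$, and set

$$
x^k=z^k\ \ (k\ge1),\qquad v_i^0=2\gamma\alpha_i^1|d_i^0|,\qquad x^0=x^1-v^0.\tag{17}
$$

As before, $v^k=x^{k+1}-x^k$. Fix $\omega_0\in(\rho,\omega)$ smaller than the modulus of every eigenvalue in the range of $Q$. By (7), $\mathcal T$ is bounded for the norm $\sum_k\omega_0^{-k}\|a^k\|$. This norm of $a$ is $o(1)$ by (14), and the same holds for $\hat a$. Since also $\alpha^1=o(1)$, we obtain

$$
x^k=O(\omega_0^k),\quad z^0=u+o(1),\quad x^0=\nu u+o(1),\quad\sum_{k\ge0}\omega_0^{-k}\|v^k-\tilde v^k\|=o(1).\tag{18}
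$$

Each matrix in (7) has spectral norm at most $\rho^{k-s}$. By (16), replacing $a$ by $\hat a$ changes $(\mathcal Ta)^k$ by $o(1)\rho^k$. Thus, for $k\ge1$,

$$
\nu^{-k}v^k=(\nu-1)u+\sum_{j\ge1}q_j\nu^{-(k-t_j)}H(k-t_j)e_{i_j}+o(1).
$$

Let $m=m(k)\ge1$ minimize $|k-t_m|$. For every other $j\ge1$, we have $|k-t_j|\ge t_j/4$. By (14), those terms can be replaced by their limits with total error $o(1)$. Writing $U_m(q)=u+\sum_{1\le j<m}q_jRPe_{i_j}$, we get

$$
\nu^{-k}v^k=(\nu-1)U_m(q)+q_m\nu^{-(k-t_m)}H(k-t_m)e_{i_m}+o(1).\tag{19}
$$

### A.3 The Fixed Point

For $i=i_m$, define

$$
r_m=v_i^{t_m}-2\gamma\alpha_i^{t_m+1}|d_i^{t_m}|,\qquad\varepsilon_m=q_m-A_i(U_m(q))-\nu^{-t_m}r_m/h_i.
$$

Since $\alpha_i^{t_m+1}\le\beta_{m+n}=o(1)\rho^{t_m}$, entry $i$ of (19) at $k=t_m$ shows that $\varepsilon_m=o(1)$. Define $(q',y')$ recursively by

$$
q_m'=A_{i_m}(U_m(q'))+\varepsilon_m,\qquad y'^{\,0}=(D^0)^{-1}(x^0-z^0),\qquad y'^{\,k+1}=Wy'^{\,k}+v^k.
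$$

Then $U_{m+1}(q')=B_{i_m}U_m(q')+\varepsilon_mRPe_{i_m}$. By (R1), the product $B_{i_{m-1}}\cdots B_{i_j}$ has norm $O(c_m/c_j)$. Since $\sum_j1/c_j<\infty$,

$$
U_m(q')=u^{(m)}+o(1)c_m,\qquad q_m'=q_m^*+o(1)c_m.\tag{20}
$$

By (18) and $\|(W-I)W^j\|_2\le2\lambda^j$,

$$
y'^{\,0}=\tilde y^0+o(1),\qquad y'^{\,k+1}-y'^{\,k}=\tilde d^k+o(1)\omega^k.\tag{21}
$$

For large $T$, the map $(q,y)\mapsto(q',y')$ therefore sends $\mathcal K$ into itself. It is continuous, because each series $(\mathcal Ta)^k$ converges uniformly on $\mathcal K$. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point. Fix one.

At this point, $r_m=0$ for all $m$. Moreover, $W(x^0-D^0y^0)=Wz^0=x^1$, so (2) holds for all $k\ge0$ with $b=x^0-y^0$. Finally, (19) and (20) give

$$
\nu^{-k}v^k=V_{i_m}(k-t_m,u^{(m)})+o(1)c_m,\qquad k\ge1,\quad m=m(k).\tag{22}
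$$

### A.4 The Tracker Changes at Every Reset

By (21), $d^0=(W-I)\tilde y^0+o(1)$. For large $T$ this vector has no zero entry, because $\tilde y^0\notin\mathcal H$.

Now let $k=t_m$ and $i=i_m$. We apply $F$, $Q$, and $P$ to

$$
y^k=W^ky^0+\sum_{0\le s<k}W^{k-1-s}v^s.
$$

By (22), $v^s=O(c_{m(s)}\rho^s)$, so $Fy^k=O(c_m\rho^k)$.

Next, put $\eta=Qy^0+\sum_{s\ge0}W^{-1-s}Qv^s$. Since $Q\tilde v^s=0$, (18) and (21) give $\eta=Q\tilde y^0+o(1)$. Furthermore,

$$
Qy^k-W^k\eta=-\sum_{s\ge k}W^{k-1-s}Qv^s=O(c_m\rho^k).
$$

Here the terms with $m(s)=m$ are bounded by a geometric series. Those with $m(s)=j>m$ have $s-k\ge t_j/4$ and are covered by (14).

For the last component, use (22) and the exponential convergence of $V_i$. For $t_{m-1}<s<t_m$, the vector $\nu^{-s}v^s$ equals $(\nu-1)u^{(m)}+o(1)c_m$, up to errors whose norms sum to $O(c_m)$. There are $o(1)k$ earlier terms, each $O(c_m)$. Hence

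$$
Py^k=k\nu^{k-1}\big[(\nu-1)u^{(m)}+o(1)c_m\big].
$$

Substituting the three components into $d^k=(W-I)y^k+v^k$ gives

$$
d^k=(W-I)W^k\eta+k\nu^{k-1}\big[(\nu-1)^2u^{(m)}+o(1)c_m\big].\tag{23}
$$

If row $i$ of $(W-I)Q$ vanishes, then $d_i^k\ne0$ because $|u_i^{(m)}|=\Theta(c_m)$. Otherwise, (14) and (23) give $d_i^k=\rho_i^k(\ell_i^\pm\tilde y^0+o(1))$, with the sign determined by the parity of $k$. This is nonzero for large $T$, since $\tilde y^0\notin\mathcal H$.

### A.5 Verification of the Updates

The intended resets are the pairs $(l,k)$ with $k=0$ or $(l,k)=(i_m,t_m)$. At each of them, (17) or $r_m=0$, together with Section A.4, gives

$$
v_l^k=2\gamma\alpha_l^{k+1}|d_l^k|>0.
$$

The tracking-based candidate thus equals $\alpha_l^{k+1}$. By (15), it is smaller than $\alpha_l^k$, and hence smaller than the growth-control candidate.

For any other pair $(l,k)$, the times $k$ and $k+1$ belong to one phase $j$ of agent $l$, and $\alpha_l^{k+1}$ is the growth-control candidate. By (13) and (22), $|v_l^k|\ge\epsilon_0\rho^k/2$. Since $k<t_j$ and $\rho<\omega$,

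$$
2\gamma\alpha_l^{k+1}|d_l^k|=O(c_j\rho^{t_j}\omega^k)=O(c_j\omega^{t_j}\rho^k)=o(1)\rho^k.
$$

So the tracking-based candidate is larger than $\alpha_l^{k+1}$.

The local-gradient candidate equals $1/(2\gamma)$ and is never selected, by (15). Both (3) and (4) therefore generate the constructed trajectory, and no $v_l^k$ vanishes.

We have $x^k=O(\omega_0^k)$ by (18). Also $\alpha^k=O(\omega^k)$, since the stepsizes in phase $j$ are at most $\beta_j=O(\omega^{t_j})$. Finally, $x^*=\lim_k(\bar x^k-\bar y^k)\in[3/4,5/4]$. Dividing $b$, $x^k$, and $y^k$ by $x^*$ leaves the stepsizes unchanged and makes the optimizer equal to $1$. ∎

## Appendix B: Proof of Lemma 2

Suppose first that $\nu<0$ is simple and its eigenvector $u$ has no zero entry. Then

$$
B_iu=\left(1+\frac{(1-\nu)\phi u_i^2}{h_i(\phi-\nu)\|u\|^2}\right)u,
$$

so (R1) holds, and (R3) is vacuous. Condition (R2) reduces to

$$
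h_i\nu^ku_l-H(k)_{li}u_i\ne0\quad\text{for all }i\text{ and all }(l,k)\ne(i,0).\tag{24}
$$

### B.1 Generic Weights

For almost all edge weights, the weighted Laplacian $\mathcal L$ has simple spectrum and eigenvectors with no zero entry. This genericity property is known [15], and we include a short argument.

For fixed $i$, the determinant of $[e_i,\mathcal Le_i,\dots,\mathcal L^{n-1}e_i]$ is a polynomial in the weights. It is nonzero exactly when the spectrum is simple and no eigenvector vanishes at $i$. It suffices to make it nonzero for weights supported on a spanning tree.

Grow this tree from $i$, attaching one leaf $j$ at a time with a small weight, and let $r$ be the new number of vertices. The old nonzero eigenvalues and their eigenvectors change only slightly. The two remaining eigenvectors are $\mathbf 1$, with eigenvalue zero, and a vector close to a multiple of $e_j-\mathbf 1/r$, with a small positive eigenvalue. Neither vanishes at $i$, which completes the induction.

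Fix a generic $\mathcal L$, let $u$ be the eigenvector of its largest eigenvalue, and consider the ray $W=I-t\mathcal L$. The number $-\nu$ is an eigenvalue for only finitely many $t$, and $Q$ takes finitely many values along the ray.

For each fixed value of $Q$, formula (8) makes the left side of (24) a rational function of $t$, regular at $t=0$. At $t=0$, this formula gives $\nu=h_i=1$, with $H(k)=\phi^kI$ for $k\le0$ and $H(k)=0$ for $k\ge1$. The rational function therefore takes the value $(1-\phi^k)u_i$ if $l=i$ and $k<0$, and the value $u_l$ in all other cases of (24). It is not identically zero.

Thus (24) fails for only countably many $t$. The exceptional set of weights is Borel and meets almost every ray in a countable set, so it has measure zero.

### B.2 Two Agents

Here $u=(1,-1)^\top$, $Q=J$, and $F=0$. For $k\ge1$, the vector $V_i(k,u)=(\nu-1)B_iu$ has no zero entry. For $k\le0$,

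$$
H(k)=\phi^k\left(J+\frac{(\phi-1)\nu}{\phi-\nu}P\right).
$$

If $l=i$, failure of (24) would require $\nu^k=\phi^k$, and hence $k=0$. If $l\ne i$, it would require

$$
(\nu/\phi)^{|k|}=-\frac{h_i}{H(0)_{li}}=-\frac{\rho}{\phi}-\frac{(1-\rho)(\phi+\rho)}{\phi(1+\rho)}.
$$

The left side is at least $-\rho/\phi$, so this is impossible.

### B.3 Powers of the Cycle

The eigenvalues $(1+2\cos(\pi j/8))/3$ of $W_\circ$ are nonzero. For even $N\ge8$, the matrix $W=W_\circ^N$ is therefore positive definite, and it satisfies Assumption 1 on the complete graph. Its second largest eigenvalue $\nu$ has multiplicity two, and $Q=J$. As $N\to\infty$,

$$
\nu\to0,\qquad\|WF\|_2/\nu\to0,\qquad H(0)\to J,\qquad RP\to P.
$$

Identify $u\in\operatorname{range}P$ with $z\in\mathbb C$ through $u_l=\operatorname{Re}(ze^{-\mathrm i\pi(l-1)/8})$. The cyclic shift $Se_l=e_{l+1}$ acts as multiplication by $e^{\mathrm i\pi/8}$. In particular, $S^8u=-u$. Since $16Pe_1$ corresponds to $z=2$, the map $B_1$ tends to $z\mapsto z+2\operatorname{Re}z$.

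Let $\chi=1+\sqrt2-\sqrt{2\sqrt2}\in(0.73,0.74)$, which solves $2\chi/(3+\chi^2)=\tan(\pi/8)$. This identity says that the argument of $3-\mathrm i\chi$ exceeds that of $1-\mathrm i\chi$ by $\pi/8$. Thus $z=1-\mathrm i\chi$ is an eigenvector of the limit of the real-linear map $S^{-1}B_1$, with eigenvalue

$$
\sqrt{(9+\chi^2)/(1+\chi^2)}>\sqrt3.
$$

The limiting determinant is $3$, so this eigenvalue is simple and dominant. For large $N$, it persists as a dominant eigenvalue $\zeta>1$, with an eigenvector $u$ converging to the one above.

From $B_{i+1}=SB_iS^{-1}$, we get $u^{(m)}=(\zeta S)^{m-1}u$ and $B_{16}\cdots B_1=(S^{-1}B_1)^{16}$. This proves (R1). Since $u_1\to1$, it also proves (R3).

By symmetry, it suffices to check (R2) for $m=1$. For $k\le0$, we have $H(k)=\phi^kH(0)$. Up to an error tending to zero as $N\to\infty$, uniformly in $k$, the vector $V_1(k,u)$ therefore equals

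$$
-u\ \ (k\le-1),\qquad u_1\mathbf 1-u\ \ (k=0),\qquad-\zeta Su\ \ (k\ge1).
$$

In the limit, $u_l=|z|\cos(\psi+\pi(l-1)/8)$ with $\psi=\arctan\chi\in(3\pi/16,\pi/4)$. Since $\psi$ is not a multiple of $\pi/16$, no $u_l$ vanishes, and $u_l\ne u_1$ for $l\ne1$. Hence (R2) holds for large $N$. ∎

## Appendix C: Proof of Lemma 3

Averaging (2) gives $\bar y^k=\frac1n\sum_i\nabla f_i(x_i^k)$. Smoothness then yields (10), and consequently

$$
\|D^ky^k\|\le n\bar\alpha^k(E^k+L\Delta^k).
$$

From (2) we also have

$$
\begin{aligned}
\|(I-J)x^{k+1}\|&\le\lambda\|(I-J)x^k\|+\|D^ky^k\|,\\
\|v^k\|&\le2\|(I-J)x^k\|+\|D^ky^k\|,\\
\|(I-J)y^{k+1}\|&\le\lambda\|(I-J)y^k\|+L\|v^k\|.
\end{aligned}
$$

Therefore,

$$
E^{k+1}\le(1-\sigma/2)E^k+\frac{5L}\sigma\|D^ky^k\|\le\Big(1-\frac\sigma2+\frac{M\bar\alpha^k}{L}\Big)E^k+M\bar\alpha^k\Delta^k.
$$

Since $M\bar\alpha^k/L\le\sigma/16$, this proves (11).

A gradient step on $\bar f$ of size $\bar\alpha^k\le1/L$ contracts the distance to $x^*$ by the factor $1-\mu\bar\alpha^k$ [5, Lemma 10]. Using $\bar x^{k+1}=\bar x^k-\frac1n\sum_i\alpha_i^ky_i^k$ and (10), we get

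$$
\Delta^{k+1}\le(1-\mu\bar\alpha^k)\Delta^k+\bar\alpha^kE^k.
$$

Add $\mu/(2M)$ times (11), and use $2M\bar\alpha^k/\mu\le\sigma/8$, to obtain

$$
\Psi^{k+1}\le(1-\mu\bar\alpha^k/2)\Delta^k+(1-5\sigma/16)\frac{\mu}{2M}E^k.
$$

Since $\mu\bar\alpha^k/2\le5\sigma/16$, this proves (12). ∎

## Appendix D: Proof of Theorem 2

Strong convexity and the local-gradient candidate give $0<\alpha_i^k\le1/(2\gamma\mu)\le\sigma\mu/(16M)$ for $k\ge1$. The convention for $v_i^k=0$ preserves this bound. Hence Lemma 3 applies for all $k\ge1$.

**Part 1.** If $\sum_k\bar\alpha^k=\infty$, then $\Psi^k\to0$ by (12). Otherwise, $\Psi^k$ is bounded and (11) gives $E^k\to0$. The increments $\|\bar x^{k+1}-\bar x^k\|\le\bar\alpha^k(E^k+L\Delta^k)$ are then summable, so all agents converge to a common point $x^\infty$.

**Part 2.** Suppose $g=\nabla\bar f(x^\infty)\ne0$. Part 1 and (10) give $\alpha_i^k\to0$, $y_i^k\to g$, and $d_i^k\to0$. In this part, $o(1)$ refers to $k\to\infty$. Define the scalars

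$$
s_i^k=-\frac{\langle v_i^k,g\rangle}{\|g\|^2},\qquad a_i^k=\frac{\alpha_i^k\langle y_i^k,g\rangle}{\|g\|^2}=(1+o(1))\alpha_i^k.
$$

By (2), $\bar s^k=\bar a^k$ and

$$
s_i^{k+1}=\tau(s_i^k+a_i^{k+1}-a_i^k)+(1-\tau)\bar a^{k+1}.\tag{25}
$$

Let $k$ be large, and suppose $s_i^k\ge(1-\tau)\bar a^k$. Then $\|v_i^k\|/\|g\|\ge s_i^k\ge(1-\tau)\alpha_i^k/(2n)$. Since $d_i^k\to0$, the tracking-based candidate exceeds $\alpha_i^k$. So does the local-gradient candidate, which is at least $1/(2\gamma L)$. Thus $\alpha_i^{k+1}\ge\alpha_i^k$, and

$$
a_i^{k+1}-a_i^k\ge-o(1)\alpha_i^k\ge-s_i^k.
$$

By (25), $s_i^{k+1}\ge(1-\tau)\bar a^{k+1}$, so the assumed inequality persists.

At any large time, some agent satisfies $s_i^k\ge\bar s^k=\bar a^k$. Its stepsize is nondecreasing from then on, which contradicts $\alpha_i^k\to0$.

**Part 3.** If $\mu\Delta^k\le2E^k$ for all $k\ge1$, then (11) gives $E^{k+1}\le(1-\sigma/8)E^k$, and the claim follows.

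Otherwise, the ratio $r^k=E^k/(\mu\Delta^k)$ is defined and at most $1/2$ at some time $k_0\ge1$. Whenever $r^k\le1/2$, we have $\Delta^{k+1}\ge(1-2L\bar\alpha^k)\Delta^k\ge(1-\sigma/8)\Delta^k>0$. Then (11) gives

$$
r^{k+1}\le\frac{(1-\sigma/4)r^k+M\bar\alpha^k/\mu}{1-\sigma/8}\le\min\left\{\frac12,\ \Big(1-\frac\sigma8\Big)r^k+\frac{2M}\mu\bar\alpha^k\right\}.\tag{26}
$$

Hence (26) holds for all $k\ge k_0$.

Let $i$ be the agent with the uniform row. Then $x_i^k=\bar x^k$ for $k\ge1$. For $k\ge k_0$, (2) and (10) give

$$
\tfrac12\mu\bar\alpha^k\Delta^k\le\|v_i^k\|\le2L\bar\alpha^k\Delta^k,\qquad\|d_i^k\|\le E^k+L\|v_i^k\|.
$$

Using $\alpha_i^k\le n\bar\alpha^k$ in (4), we find a constant $C$ such that

$$
1/\theta_i^{k+1}\le\max\big\{C(r^k+\bar\alpha^k),\ (1+\theta_i^k)^{-1/2}\big\}.
$$

The right side is bounded, so $\theta_i^k\ge\theta_*>0$ for $k>k_0$. With $c=1-(1+\theta_*)^{-1/2}>0$, it follows that

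$$
\log(\alpha_i^k/\alpha_i^{k+1})\le1/\theta_i^{k+1}-1\le C(r^k+\bar\alpha^k)-c,\qquad k>k_0.
$$

The partial sums of the left side are bounded below, because $\alpha_i^k$ is bounded above. By (26), $\sum_{k=k_0}^Kr^k=O(1+\sum_{k=k_0}^K\bar\alpha^k)$. Therefore $\sum_{k\le K}\bar\alpha^k\ge c'K-O(1)$ for some $c'>0$, and (12) gives linear convergence. ∎
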